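# Random Merge Distance for Distribution Comparison: The Optimal Distortion of Sorting in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the line, two samples are matched optimally by sorting each one and pairing equal ranks. The Hilbert curve projection distance carries this recipe to $\mathbb R^d$, but it can exceed the Wasserstein distance by an arbitrary factor. We determine how well any method of this kind can work in high dimensions. We propose the *random merge (RM) distance*, which orders each $n$-point sample separately, using a shared random seed, and then pairs equal ranks. Its expectation is within a factor $O(\log^2 n)$ of the 1-Wasserstein distance, regardless of the dimension and the aspect ratio. For the $\ell_1$ cost it is computable in near-linear time, and we prove that no ordering rule achieves a smaller order of distortion. For the Euclidean cost and data of polynomial aspect ratio, we show that the optimal distortion is $(\log n)^{3/2+o(1)}$.

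## 1 Introduction

Many learning tasks compare or align a large number of point clouds. The Wasserstein distance is a natural tool for this purpose, but it requires a separate optimization for every pair. The resulting matchings also need not agree: matching $X$ to $Y$ and then $Y$ to $Z$ may differ from matching $X$ to $Z$.

In one dimension, sorting removes both difficulties. Bernton et al. [2] and Li, Meng, Xu and Yu [1] extend the idea to $\mathbb R^d$ by sorting along a Hilbert curve. The Hilbert curve projection (HCP) distance of [1] is a metric, takes near-linear time, and supplies a transport plan whose cost is measured in the original space. However, Example 1 of [1] gives clouds whose Wasserstein distance tends to zero while their HCP distance does not. Methods based on median splits also lose accuracy on nearby clouds [4]. Is this a defect of these particular orders, or of sorting itself?

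In this study, we answer the question for arbitrary *sorting rules*. Such a rule may use randomness and inspect the whole cloud, but it does not see the cloud to be matched. Its *distortion* is the worst ratio between the expected cost of matching by rank and the optimal cost. Our results for unrestricted dimension are as follows.

| Sorting rule | Ground cost | Distortion |
|---|---|---|
| Any data-independent order of the space | $\ell_1$ or $\ell_2$ | $\Omega(n)$ |
| Random merge (Theorem 1) | $\ell_1$ or $\ell_2$ | $O(\log^2 n)$ |
| Any rule (Theorem 2) | $\ell_1$ | $\Omega(\log^2 n)$ |
| Random merge with reserves (Theorem 3) | $\ell_2$, polynomial aspect ratio | $O(\log^{3/2}n\,\log\log n)$ |
| Any rule (Theorem 2) | $\ell_2$ | $\Omega(\log^{3/2} n)$ |

A Hilbert sort partitions the space recursively and concatenates the lists of the parts. Moving one point can then shift almost every rank. We replace concatenation by a random merge, in which a new point displaces only logarithmically many others.

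The lower bound holds on a Hamming cube of dimension $O(\log n)$, where the Wasserstein distance embeds into $L_1$ with distortion $O(\log n)$. It therefore cannot follow from an obstruction to such embeddings. We derive it from an entropy inequality for symmetric functions.

## 2 Related Work and Preliminaries

### 2.1 Wasserstein distance and sorting rules

A *cloud* is a multiset of $n\ge2$ points of $\mathbb R^d$, identified with its empirical measure. The ground norm $\|\cdot\|$ is the $\ell_q$ norm, with $q\in\{1,2\}$. For lists $L,L'$ of equal length, write
$$|L-L'|=\sum_i\|L_i-L'_i\|,$$
and write $(L,x)$ for $L$ followed by the point $x$. Then
$$\mathrm W_1(X,Y)=\frac1n\min|L-L'|,$$
where $L$ and $L'$ range over the enumerations of $X$ and $Y$. The choice $q=1$ is the convention of [1]. Throughout, $c$, $C$ and the constants implicit in $\lesssim$ are absolute.

**Definition 1 (Sorting rule).** A sorting rule $S$ uses a random seed, common to all clouds, to assign to each cloud $X$ an enumeration $S(X)=(S_1(X),\dots,S_n(X))$ of $X$. Its distortion on $\Omega\subset\mathbb R^d$ is the least $D$ such that
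$$\frac1n\,\mathbb E|S(X)-S(Y)|\le D\,\mathrm W_1(X,Y)\qquad\text{for all clouds }X,Y\subset\Omega .$$

For every seed, $\frac1n|S(X)-S(Y)|$ is a metric on clouds and is at least $\mathrm W_1(X,Y)$. The definition covers Hilbert sorting [1, 2], recursive median splits [3, 4], and ranks obtained by transport to a reference cloud [5].

Randomness is necessary, since no deterministic rule is continuous when $d\ge2$ [6]. Randomizing the curve is not enough.

**Proposition 1.** *Let $S$ list each cloud according to a random total order of $\mathbb R^d$ that does not depend on the cloud. If $\Omega$ consists of $n+1$ points with pairwise distances in $[1,\Phi]$, then $S$ has distortion at least $n/(3\Phi)$ on $\Omega$.*

A grid gives the bound $\Omega(n^{1-1/d}/d)$. Rescaled random points of a Hamming cube of dimension $O(\log n)$ give $\Omega(n)$.

### 2.2 Other optimal transport distances

Random trees embed $\mathrm W_1$ over any $M$-point space into $L_1$ with distortion $O(\log M)$ [7, 8]. This is optimal on Hamming cubes [10] and on all grids of dimension at least two [11]. For clouds in $\{0,\dots,\Delta\}^d$, distortion $O(\log n\log(d\Delta))$ is obtained in [9].

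Li and Anantharam [12] couple all measures on this grid simultaneously, losing a factor $O(\sqrt d\log\Delta)$ in Euclidean cost. Their coupling selects one random point from each measure. A sorting rule must select all $n$ points, each exactly once.

Flowtree [13] does return a matching, and Chen, Jayaram, Levi and Waingarten [14] show that it is an $\widetilde O(\log n)$-approximation. That matching is computed from both clouds together. We borrow from [14] the idea of charging each cell its average distance to a moving point. Our bound on these charges uses harmonic numbers, as does the analysis of random cuts in explainable clustering [18].

We know of no earlier sorting rule with polylogarithmic distortion in high dimensions.

### 2.3 History-independent assignment

When all nonzero distances are equal, a sorting rule is a memoryless assignment of workers to tasks. Berger et al. [15] give expected switching cost $O(\log n)$, and Kuszmaul [16] proves a lower bound that matches it up to $\log\log n$ factors.

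Our placement procedure is a history-independent hash table in the sense of [17], and Lemma 1(a) adapts the stability argument in [15]. Our lower bound estimates mutual information through the Hellinger distance, a method familiar from communication complexity [19].

## 3 Proposed Method

### 3.1 Random merge and its stability property

Suppose that we are given lists $L_u$ of total length $m$. We regard entry $i$ of list $u$ as a *token* $(u,i)$ that carries a point. The seed gives every possible token a uniform random priority, and a standard exponential score for each position $1,2,\dots$. All these variables are independent.

The *random merge* processes the tokens in order of priority. Each token takes the free position in $\{1,\dots,m\}$ for which its score is smallest. The output is the resulting list of points.

The positions depend only on the lengths of the input lists. Hence **replacing an input list by another of the same length changes the output by exactly the same amount** in the distance $|\cdot|$. The next lemma controls a change of length.

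**Lemma 1.**

*(a) Fix any processing order for $m$ tokens, and insert a new token anywhere in this order. The $r$-th old token from the end receives a different position with probability at most $2/(r+1)$.*

*(b) Let $L$ be the random merge of lists with entries $z_1,\dots,z_m$. Let $L^+$ be the random merge after $x$ is appended to one of the lists, which may have been empty. Then*
$$\mathbb E|L^+-(L,x)|\le 4\ln(m+1)\cdot\frac1m\sum_{i=1}^m\|z_i-x\|.$$

An average over an empty set is always taken to be zero.

### 3.2 Random merge distance

**Random cells.** A *cut* $\kappa=(\phi,s)$ divides $\mathbb R^d$ into $\{y:\langle\phi,y\rangle\le s\}$ and its complement. Let $\lambda$ be the product of a measure on directions $\phi$ and Lebesgue measure on $s$. For $q=1$, use counting measure on the coordinate directions. For $q=2$, use a multiple of the uniform measure on the sphere. The normalization is
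$$\lambda\{\kappa:\kappa\text{ separates }x\text{ and }y\}=\|x-y\|.\tag{1}$$

Let cuts arrive as a Poisson process of intensity $d\lambda\,dt$, $t>0$. Draw $\theta$ uniformly from $[0,1]$ and put $t_j=e^{j+\theta}$ for $j\in\mathbb Z$. The cuts that have arrived by time $t_j$ define the *cells of level $j$*. The children of such a cell are the cells of level $j+1$ inside it. Write $C_j(x)$ for the cell of level $j$ that contains $x$.

Almost surely, any two distinct points are eventually separated, and every bounded set lies in $O_j:=C_j(0)$ for all sufficiently negative $j$.

**Lists.** Give each cell its own independent random merge. For a finite multiset $X$ and a cell $v$, define an enumeration $L_v(X)$ of $X\cap v$ recursively. If $X\cap v$ has at most one distinct point, there is only one choice. Otherwise, merge the lists of the children of $v$.

If a cloud $X$ lies in $O_{j+1}$, the tokens merged at $O_j$ are $(O_{j+1},1),\dots,(O_{j+1},n)$. Thus $L_{O_j}(X)=\pi_jL_{O_{j+1}}(X)$, where $\pi_j$ is a permutation of positions that does not depend on $X$. It follows that
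$$S(X)=\pi_{-1}^{-1}\pi_{-2}^{-1}\cdots\pi_j^{-1}L_{O_j}(X)\tag{2}$$
is the same for all $j<0$ with $X\subset O_j$.

**Definition 2 (Random Merge Distance).** With $S$ given by (2), set
$$\mathrm{RM}(X,Y)=\frac1n\sum_{i=1}^n\|S_i(X)-S_i(Y)\|.$$

**Theorem 1.** *Let $q\in\{1,2\}$. Almost surely, $\mathrm{RM}$ is a metric and $\mathrm W_1\le\mathrm{RM}$. For every $d$ and all clouds $X,Y\subset\mathbb R^d$,*
$$\mathbb E\,\mathrm{RM}(X,Y)\le\bigl(1+22\ln n\,(1+\ln n)\bigr)\,\mathrm W_1(X,Y).$$

### 3.3 Optimality of the RM distance

The following bound applies to every sorting rule, whatever its running time.

**Theorem 2.** *Let $q\in\{1,2\}$. Every sorting rule on $\mathbb R^d$ has distortion at least*
$$c\,\min\{d,\ln n\}^{1+1/q}.$$
*If $d\ge24\ln n$, this already holds on $\{0,1\}^d$.*

**Corollary 2.1.** *For the $\ell_1$ cost and $d\ge24\ln n$, the optimal distortion of a sorting rule on $\mathbb R^d$ is $\Theta(\log^2n)$.*

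To prove Theorem 2, we reveal all but $b$ points of a random cloud. At least $b$ positions of the sorted list must remain uncertain. Summing over $b=1,2,4,\dots$ shows that a single unrevealed point affects $\Omega(\log n)$ positions. A second summation over the same scales shows that the conditional entropies of the positions total $\Omega(\log^2n)$. Isoperimetry on the cube converts this entropy into transport cost.

The two theorems also determine the price of making many matchings consistent. Bijections between clouds that agree under composition amount to one enumeration of each cloud. Optimizing over them is the multi-marginal Monge problem with pairwise costs.

**Corollary 2.2.** *Let $q=1$. For any finite family of clouds $X^a$ and any weights $w_{ab}\ge0$, there are enumerations $L^a$ of $X^a$ with*
$$\sum_{a,b}w_{ab}\frac{|L^a-L^b|}{n}\le C\log^2n\sum_{a,b}w_{ab}\mathrm W_1(X^a,X^b).$$
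*For every $n$, some family and weights require a factor of at least $c\log^2n$.*

### 3.4 Numerical implementation

Consider the $\ell_1$ cost and points in $\{0,\dots,\Delta\}^d$, with $\Delta\ge2$.

> **Algorithm 1: Computation of RM distance**
>
> 1. **Input:** clouds $X,Y$ and a seed.
> 2. For each cloud, find the occupied cells. Start from the last negative level at which the grid is uncut, and stop when all distinct points are separated.
> 3. Merge the lists from the bottom up and apply (2).
> 4. **Output:** the matching $S_i(X)\mapsto S_i(Y)$ and its cost.

**Computational cost.** We charge unit time for arithmetic. The seed is accessed as a random hash function, in time linear in the length of its argument.

**Proposition 2.** *Algorithm 1 can be implemented in expected time $O\bigl(n(d+\log^2n)\log(d\Delta)\bigr)$.*

**Comparison with existing methods.** As with HCP, each cloud is processed once, and every later comparison takes $O(nd)$ time. For $q=1$, the map $X\mapsto S(X)/n$ is an isometry from the RM distance into $\ell_1^{nd}$, so the stored representation is just the reordered data. Unlike HCP, the RM distance has an approximation guarantee for every pair of clouds.

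## 4 A Variant for the Euclidean Cost

For $q=2$, Theorems 1 and 2 differ by a factor $\sqrt{\log n}$. Euclidean space admits random partitions that save this factor at each scale [23]. However, a merge may displace $\log n$ points at each of $\log n$ scales, which cancels the gain.

By Lemma 1(a), the tokens processed last are the most likely to move. We therefore let each cell borrow a *reserve* of nearly coincident points and process these last.

Let $n\ge8$ and $\Delta\ge2$, and let $\Omega\subset\mathbb R^d$ have all nonzero Euclidean distances in $[1,\Delta]$. Put
$$\Lambda=\ln(n\Delta),\qquad N=\min\{d,\lceil10\Lambda\rceil\},\qquad r_j=2^{-j}\Delta .$$
Let $h$ and $k$ be the least integers with $12r_h<1$ and $2^k\ge12\lceil10\Lambda\rceil$. Thus $h\lesssim\Lambda$ and $k\lesssim\ln\Lambda$. Following Rogers [20], fix a lattice in $\mathbb R^N$ whose Voronoi cell $K$ satisfies $B(0,1)\subset K\subset B(0,3)$.

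**Definition 3 (Random merge with reserves).** The following random choices are independent.

1. *Cells.* Let $G$ be $\sqrt{d/N}$ times the first $N$ rows of a uniformly random orthogonal matrix. For $j\ge1$, let $\mathcal Q_j$ be a uniformly shifted lattice tiling by translates of $r_jK$. The root, of level $0$, is $\mathbb R^N$. The cells of level $j$ form the common refinement of $\mathcal Q_1,\dots,\mathcal Q_j$. A point $x$ is assigned to the cell $C_j(x)$ containing $Gx$. Let $m_w(X)$ count the points of $X$ assigned to $w$.

2. *Quotas.* Each cell $w$ draws $\theta_w$ uniformly from $[0,1]$. Round $m_w(X)$ down to the nearest number $\widetilde m_w$ in $\{0\}\cup\{2^{i+\theta_w}:i\in\mathbb Z\}$. Each occupied cell of level $j\le h$ chooses as its *donor* the descendant $w$ of level $j+k$ with the largest $\widetilde m_w$. Set $R^X(w)=\lfloor4^{-k}\widetilde m_w\rfloor$ for donors, and $R^X(w)=0$ otherwise.

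3. *Lists.* Cells of level $h+k$ list their points lexicographically. Every non-root cell $w$ sends the first $R^X(w)$ entries of its list to its ancestor $k$ levels up, as *reserve tokens*. It sends the other entries to its parent, as *ordinary tokens*. Entry $i$ keeps the name $(w,i)$. Each cell of level below $h+k$ merges the tokens it receives, processing all ordinary tokens before the reserve tokens. The output is the list of the root.

**Theorem 3.** *The rule in Definition 3 is a well-defined sorting rule, and its Euclidean distortion on $\Omega$ is at most*
$$C\sqrt{\min\{d,\Lambda\}}\;\Lambda\ln\Lambda .$$

Together with Theorem 2, this determines the Euclidean exponent.

**Corollary 3.1.** *Fix an integer $a\ge1$ and let $24\ln n\le d\le n^a$. The optimal Euclidean distortion of a sorting rule on $\{0,\dots,n^a\}^d$ is at least $c\log^{3/2}n$ and at most $O_a(\log^{3/2}n\,\log\log n)$.*

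All proofs appear in the Appendix.

## 5 Conclusion

Sorting each cloud separately approximates optimal transport within a polylogarithmic factor in every dimension. In high dimensions, the optimal factor is $\Theta(\log^2n)$ for the $\ell_1$ cost. For Euclidean data of polynomial aspect ratio, the exponent is $3/2$.

**Limitations and future work.** The results concern $\mathrm W_1$ between clouds of equal size with uniform weights. The guarantees are in expectation, for clouds chosen independently of the seed. Theorem 3 leaves a factor $\log\log n$ and depends on the aspect ratio, and our bounds do not match when $d=o(\log n)$. We have not optimized the constants or evaluated the methods experimentally.

## Appendix A: The Proofs of Theorems and Corollaries

### A.1 Preliminaries

To show that a rule has distortion at most $D$, it suffices to prove
$$\mathbb E|S(X)-S(X')|\le D\|x-x'\|\quad\text{for }X=Z+x,\ X'=Z+x',\ x\ne x'.\tag{3}$$
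Here $Z$ has $n-1$ points, and $Z+x$ denotes $Z$ with $x$ added. Indeed, one can move the points of a cloud one at a time along an optimal matching and apply the triangle inequality.

**Proof of Proposition 1.** Fix the order and choose distinct $a,b\in\Omega$ uniformly. The lists of $\Omega\setminus\{a\}$ and $\Omega\setminus\{b\}$ differ in $|\mathrm{rank}(a)-\mathrm{rank}(b)|$ positions. This number has mean $(n+2)/3$, and each such position costs at least $1$. The optimal matching has total cost at most $\Phi$. Averaging over the order gives the claim. ∎

**Proof of Lemma 1.** (a) Run the placement with and without the new token. Let $F^+$ and $F$ be the respective sets of free positions. We claim that
$$|F\setminus F^+|\le1\quad\text{and}\quad|F^+\setminus F|\le1$$
throughout. This holds initially. Before the new token is processed we have $|F^+|=|F|+1$, so the claim gives $F\subset F^+$. Placing the new token therefore preserves the claim.

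For an old token, let $p$ be its position of smallest score in $F\cup F^+$. If $p\in F\cap F^+$, both runs take $p$. Otherwise one run takes $p$ and is left with the set $F\cap F^+$. The other run has this set and at most one further position, and it removes one position. In both cases the claim persists.

The token moves only if $p\in F\triangle F^+$. If this set is nonempty and $|F|=r$, then $|F\cup F^+|=r+1$. The scores of the token are independent of $F$ and $F^+$, so the probability is at most $2/(r+1)$.

(b) Every old token has a uniformly random rank in the processing order. By (a), it moves with probability at most
$$\frac1m\sum_{r=1}^m\frac2{r+1}\le\frac{2\ln(m+1)}m .$$
In $(L,x)$, regard the new token as occupying position $m+1$. At each position that holds different tokens in the two lists, apply the triangle inequality through $x$. This gives
$$|L^+-(L,x)|\le2\sum_{i:\ \text{token }i\text{ moves}}\|z_i-x\|,$$
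and (b) follows by taking expectations. ∎

### A.2 The proofs related to RM distance

Fix a point $x$. For a finite multiset $A$, let $A_t$ consist of the points of $A$ that have not been separated from $x$ by time $t$. Define
$$f_A(t)=\mathbb E\Bigl[\frac1{|A_t|}\sum_{z\in A_t}\|z-x\|\Bigr].$$

**Lemma 2.** *If $|A|\le n$, then $\int_0^\infty f_A(t)\,dt\le1+\ln n$.*

**Proof.** The process $A_t$ is a finite Markov chain. By (1), each $z\in A_t$ is removed at rate $\|z-x\|$. Let $\chi(m)=\sum_{i=1}^m1/i$. A jump that removes $s$ of $m$ points decreases $\chi(|A_t|)$ by at least $s/m$. Hence
$$\frac d{dt}\,\mathbb E\,\chi(|A_t|)\le-f_A(t).$$
Integrate, and use $0\le\chi(|A_t|)\le1+\ln n$. ∎

**Proof of Theorem 1.** The first assertion holds for every sorting rule. We prove (3).

Let $J$ be the last level at which $x$ and $x'$ share a cell, and call this cell $v$. The clouds $X$ and $X'$ have equal counts in all cells of level at most $J$. They also have equal lists in all cells of level $J$ other than $v$. Therefore
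$$|S(X)-S(X')|=|L_v(X)-L_v(X')|\le I_J(x)+\|x-x'\|+I_J(x'),\tag{4}$$
where
$$I_j(x)=\bigl|L_{C_j(x)}(Z+x)-\bigl(L_{C_j(x)}(Z),x\bigr)\bigr|.$$

Write $C_j=C_j(x)$. In the merge for $X$ at $C_j$, replace the input $L_{C_{j+1}}(X)$ by $(L_{C_{j+1}}(Z),x)$. This changes the output by exactly $I_{j+1}(x)$. The inputs are now those for $Z$, with $x$ appended to one of them. They do not depend on the randomness of the merge at $C_j$.

Let $a_j$ be the average distance from $x$ to the points of $Z\cap C_j$. Conditionally on the cells, Lemma 1(b) gives
$$\mathbb EI_j(x)\le\mathbb EI_{j+1}(x)+4a_j\ln n .$$
For large $j$, the cell $C_j$ contains no point of $Z$ other than copies of $x$, so $I_j(x)=0$. Summing and then averaging over the cells, we obtain
$$\mathbb EI_J(x)\le4\ln n\;\mathbb E\sum_{j\ge J}a_j.\tag{5}$$

Let $\mathcal C$ be the set of cuts separating $x$ and $x'$. We have $j\ge J$ exactly when some cut of $\mathcal C$ arrives by time $t_{j+1}$. We bound the indicator of this event by the number of such arrivals and apply the Mecke equation [22, Theorem 4.1]. For a Poisson process $\Pi$ of intensity $\mu$ and a nonnegative function $\varphi$, it states that
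$$\mathbb E\sum_{p\in\Pi}\varphi(p,\Pi)=\int\mathbb E\,\varphi(p,\Pi+\delta_p)\,d\mu(p).$$

Adding a cut $\kappa$ by time $t_j$ intersects $C_j$ with the side $\kappa(x)$ that contains $x$. Adding it later leaves $C_j$ unchanged. Consequently,
$$\mathbb E\bigl[\mathbf 1_{\{j\ge J\}}a_j\mid\theta\bigr]\le\int_{\mathcal C}\Bigl(t_jf_{Z\cap\kappa(x)}(t_j)+(e-1)\,t_jf_Z(t_j)\Bigr)\,d\lambda(\kappa).$$
For $f\ge0$ we have $\mathbb E_\theta\sum_jt_jf(t_j)=\int_0^\infty f$. Lemma 2 and (1) now give
$$\mathbb E\sum_{j\ge J}a_j\le e\,(1+\ln n)\|x-x'\|.$$
The same bound holds for $x'$. Substitute into (5) and (4), and use $8e<22$. ∎

**Proof of Proposition 2.** Only the first cut in each of the $d\Delta$ unit gaps matters. Their arrival times are independent standard exponentials. The expected number of levels used by the algorithm, including those in (2), is therefore $O(\log(d\Delta))$.

Generate these times lazily. In an interval of $s$ uncut gaps, the next cut falls in a uniform gap after an exponential time of rate $s$, and the two sides then evolve independently. This produces a random binary search tree determined by the seed. Each coordinate of each point follows a path of expected length $O(\log\Delta)$ in this tree. Given these paths, the points are grouped into cells by hashing, in expected time $O(nd)$ per level.

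To generate the scores of a token, give each block of positions $[2^b,2^{b+1})$ a Poisson stream of rate $2^b$, with marks uniform in the block. The score of a position is the first time it occurs as a mark.

In a merge of $m$ tokens, the $O(\log(2m))$ blocks meeting $\{1,\dots,m\}$ contain fewer than $2m$ positions. With $r$ positions free, a token inspects at most $2m/r$ arrivals in expectation, each in time $O(\log(2m))$. The merge thus takes expected time $O(m\log^2(2m))$, and each level takes $O(n\log^2n)$. ∎

### A.3 The proofs related to the lower bound

For a random variable $Y$ with finitely many values, let $H(Y)$ be its entropy in nats, and let
$$V(Y)=1-\sum_y\Pr(Y=y)^2 .$$
This is the probability that two independent copies of $Y$ differ. The conditional quantities $H(Y\mid Z)$ and $V(Y\mid Z)$ are averaged over $Z$. Since $1-p\le-\ln p$, we have $V\le H$.

**Lemma 3.** *Let $A,B$ be independent and identically distributed on a finite set. Let $Y=g(A,B)$, where $g(a,b)=g(b,a)$. Put*
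$$\delta_V=2V(Y\mid A)-V(Y),\qquad\delta_H=2H(Y\mid A)-H(Y).$$
*Then*
$$\text{(a)}\quad\delta_V\ge\frac{V(Y)^2}{16},\qquad\qquad\text{(b)}\quad\delta_V+\delta_H\ge\frac{V(Y)}{256}.$$

**Proof.** (a) Take further independent copies $A',B'$, and let $Y_1=g(A',B)$ and $Y_2=g(A,B')$. Then $Y_1$ and $Y_2$ are independent, so
$$\delta_V=\Pr(Y_1\ne Y)+\Pr(Y_2\ne Y)-\Pr(Y_1\ne Y_2)\ge\Pr(Y_1\ne Y,\ Y_2\ne Y).$$

Let $w(a)=1-\max_y\Pr(g(a,B)=y)$. Given $A$ and $B$, the last two events are independent and have probabilities at least $w(B)$ and $w(A)$. Hence $\delta_V\ge(\mathbb Ew(A))^2$. In particular $\delta_V\ge0$, and so
$$V(Y)\le2V(Y\mid A)\le4\,\mathbb Ew(A).$$
This proves (a).

(b) Since $A$ and $B$ are independent and determine $Y$, we have $\delta_H=I(A;B\mid Y)\ge0$. Denote a most likely value of $Y$ by $0$, and put $\varepsilon=\Pr(Y\ne0)$. Then $\varepsilon\le V(Y)\le2\varepsilon$. If $\varepsilon>1/16$ or $\varepsilon=0$, then (b) follows from (a). It remains to show that $\delta_H\ge\varepsilon/64$ when $0<\varepsilon\le1/16$.

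Let $P$ be the law of $(A,B,Y)$. Define a second law $Q$ on triples $(a,b,y)$ by drawing $y$ from the law of $Y$, and then drawing $a,b$ independently from the law of $A$ given $Y=y$. By symmetry, this is also the law of $B$ given $Y=y$. Hence $\delta_H=\mathrm{KL}(P\|Q)$. The inequality $\mathrm{KL}(P\|Q)\ge\sum(\sqrt P-\sqrt Q)^2$ implies that, for every event $\mathcal E$,
$$\delta_H\ge\bigl(\sqrt{P(\mathcal E)}-\sqrt{Q(\mathcal E)}\bigr)^2.\tag{6}$$

Put
$$u(a)=\Pr(g(a,B)=0),\qquad T=\{a:u(a)<1/2\},\qquad\eta=\Pr(A\in T,\ Y\ne0).$$
Then $\Pr(A\in T)\le2\eta$.

*Case 1: $\eta\le\varepsilon/4$.* Take $\mathcal E=\{y=0,\ g(a,b)\ne0\}$. Then $P(\mathcal E)=0$, while
$$Q(\mathcal E)=\frac{\mathbb E\bigl[u(A)u(B)\mathbf 1_{\{Y\ne0\}}\bigr]}{1-\varepsilon}\ge\frac14\Pr(A\notin T,\ B\notin T,\ Y\ne0)\ge\frac{\varepsilon-2\eta}4\ge\frac\varepsilon8 .$$
Thus (6) gives $\delta_H\ge\varepsilon/8$.

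*Case 2: $\eta>\varepsilon/4$.* Take $\mathcal E=\{a\in T,\ b\in T\}$. Then $P(\mathcal E)\le4\eta^2$. By Cauchy–Schwarz,
$$Q(\mathcal E)\ge\sum_{y\ne0}\frac{\Pr(A\in T,\ Y=y)^2}{\Pr(Y=y)}\ge\frac{\eta^2}\varepsilon .$$
Since $\varepsilon^{-1/2}\ge4$, inequality (6) gives $\delta_H\ge\eta^2/(4\varepsilon)\ge\varepsilon/64$. ∎

Now let $d=\lceil24\ln n\rceil$, and let $X$ consist of independent uniform points $x_1,\dots,x_n\in\{0,1\}^d$. Let $\mathcal G$ be the event that all their pairwise Hamming distances are at least $d/4$. Hoeffding's inequality gives
$$\Pr(\mathcal G^c)\le\binom n2e^{-d/8}\le\frac1{2n}.\tag{7}$$

**Lemma 4.** *Let $\ell=\lfloor\log_2n\rfloor$. Every deterministic sorting rule satisfies*
$$\sum_{i=1}^nH\bigl(S_i(X)\mid x_2,\dots,x_n\bigr)\ge c\,\ell(\ell-1).$$

**Proof.** Write $S_i=S_i(X)$. For $0\le l\le\ell$, let $Z_l=(x_{2^l+1},\dots,x_n)$ and
$$V_l=2^{-l}\sum_iV(S_i\mid Z_l),\qquad H_l=2^{-l}\sum_iH(S_i\mid Z_l).$$

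Fix $l<\ell$ and condition on $Z_{l+1}$. Each $S_i$ is then a symmetric function of the blocks
$$A=(x_{2^l+1},\dots,x_{2^{l+1}}),\qquad B=(x_1,\dots,x_{2^l}).$$
Let $\delta_V^i$ and $\delta_H^i$ be the corresponding quantities in Lemma 3. Since $Z_l=(A,Z_{l+1})$,
$$V_l-V_{l+1}=2^{-l-1}\sum_i\mathbb E\delta_V^i,\qquad H_l-H_{l+1}=2^{-l-1}\sum_i\mathbb E\delta_H^i.\tag{8}$$

By (7), the points of $Z_{l+1}$ are distinct with probability at least $1/2$. In that case, every $y\in\{0,1\}^d$ satisfies
$$\sum_i\Pr(S_i=y\mid Z_{l+1})\le\mathbf 1_{\{y\in Z_{l+1}\}}+n2^{-d}\le\mathbf 1_{\{y\in Z_{l+1}\}}+\tfrac13,$$
because the left side is the expected multiplicity of $y$ in $X$.

Call position $i$ *settled* if some value of $S_i$ has conditional probability greater than $2/3$. By the last inequality, different settled positions have different such values, and all these values belong to $Z_{l+1}$. Hence at least $2^{l+1}$ positions are not settled. Each of them has a conditional law with $V\ge1/3$. Lemma 3(a) and (8) give
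$$V_l-V_{l+1}\ge\frac12\cdot\frac1{16\cdot9}=\frac1{288}.$$
It follows that $V_l\ge(\ell-l)/288$ for all $0\le l\le\ell$.

Next, Lemma 3(b) and (8) give
$$(V_l+H_l)-(V_{l+1}+H_{l+1})\ge\frac{V_{l+1}}{256}\ge\frac{\ell-l-1}{256\cdot288}.$$
Summing over $l<\ell$ yields $2H_0\ge V_0+H_0\ge\binom\ell2/(256\cdot288)$. ∎

**Proof of Theorem 2.** First suppose that $d\ge24\ln n$. Passing to a subcube, we may assume $d=\lceil24\ln n\rceil$. Fix the seed.

Let $y$ be uniform in $\{0,1\}^d$. Write $y_{-s}$ for all its bits other than bit $s$, and $y^s$ for $y$ with bit $s$ flipped. Since the bits are independent, every function $f$ satisfies the entropy form of the edge-isoperimetric inequality:
$$H(f(y))=\sum_sI(f(y);y_s\mid y_1,\dots,y_{s-1})\le\sum_sI(f(y);y_s\mid y_{-s})=\ln2\sum_s\Pr\bigl(f(y)\ne f(y^s)\bigr).$$

Let $X^s$ be $X$ with bit $s$ of $x_1$ flipped, and let $M_s$ count the positions at which $S(X)$ and $S(X^s)$ differ. Apply the inequality to each $S_i$, conditionally on $x_2,\dots,x_n$. By Lemma 4,
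$$\sum_{s=1}^d\mathbb EM_s\ge c\,\ell(\ell-1).$$

On $\mathcal G$, at most one of these positions pairs $x_1$ with its flipped copy. Every other one pairs points at Hamming distance at least $d/4-1\ge d/8$. Using $M_s\le n$ and (7), we obtain
$$\frac1d\sum_{s=1}^d\mathbb E|S(X)-S(X^s)|\ge\Bigl(\frac d8\Bigr)^{1/q}\Bigl(\frac{c\,\ell(\ell-1)}d-2\Bigr).\tag{9}$$

For large $n$, the right side is at least a constant times $(\ln n)^{1+1/q}$. On the other hand, $n\mathrm W_1(X,X^s)\le1$. Averaging (9) over the seed proves the claim. Bounded values of $n$ are covered by the trivial bound $D\ge1$.

Now suppose that $d<24\ln n$, and put $m=\lfloor e^{d/24}\rfloor<n$. We may assume $m\ge2$, since otherwise $d$ is bounded. Let $S$ have distortion $D<\infty$. To sort an $m$-point cloud in $\{0,1\}^d$, add $n-m$ copies of a fixed point at distance $\rho$ from the cube, apply $S$, and delete the added points.

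Consider two $m$-point clouds $Y,Y'$. If the added points occupy the same positions in both lists, deleting them does not change the cost. Otherwise the cost before deletion is at least $\rho$, so this case has probability at most $Dm\mathrm W_1(Y,Y')/\rho$. The cost after deletion is always at most $md$. The new rule therefore has distortion at most $D(1+md/\rho)$. Apply the first part to it and let $\rho\to\infty$. ∎

**Proof of Corollaries 2.1 and 2.2.** Corollary 2.1 combines Theorems 1 and 2. For the upper bound in Corollary 2.2, sum Theorem 1 with the weights $w_{ab}$, and choose a seed for which the sum is at most its expectation.

For the lower bound, take all clouds in $\{0,1\}^{\lceil24\ln n\rceil}$. Weight each pair by the probability that it equals $(X,X^s)$, with $s$ uniform. A choice of enumerations is a deterministic sorting rule, so (9) applies. ∎

### A.4 The proofs related to the Euclidean variant

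We first recall why $K$ exists. Among the lattices that contain $2\mathbb Z^N$ and have minimum distance at least $2$, choose a densest one, $\mathcal L$. Suppose that its covering radius $\varrho$ exceeds $3$. A point at distance $\varrho$ from $\mathcal L$ lies within $\varrho/3$ of some $p\in\frac13\mathcal L$, so $\mathrm{dist}(\pm p,\mathcal L)>2$. Then $\mathcal L\cup(\mathcal L+p)\cup(\mathcal L-p)$ is a denser lattice of the same kind, a contradiction.

**Proof of Theorem 3.** Call a system $R$ of nonnegative integer quotas *admissible* for a multiset $Y$ if:

- $R$ vanishes on levels $0,\dots,k-1$;
- $R(w)\le4^{-k}m_w(Y)$ for every cell $w$;
- each cell has at most one descendant $k$ levels down with a positive quota.

The quotas $R^Y$ are admissible for $Y$. Under admissible quotas, the list of $v$ omits only the entries exported by its descendants $1,\dots,k-1$ levels down. Its length is therefore at least
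$$\bigl(1-(k-1)4^{-k}\bigr)m_v(Y)\ge R(v).$$
Thus the lists are well defined, and the root list enumerates $Y$. Denote the root list by $F(Y,R)$, so that $S(Y)=F(Y,R^Y)$.

The route of an entry to the root depends only on its index, the list lengths, the quotas and the seed. Hence replacing one list by another of equal length, and redoing the merges above it, changes the root list by exactly the same amount.

We now prove (3). By [21, Lemma 2.2], $\Pr(\|Gy\|<\|y\|/2)\le e^{-0.3N}$ when $N<d$, while $G$ is an isometry when $N=d$. So, except with probability $1/(n\Delta)$, the map $G$ shrinks no distance in $X\cup X'$ by a factor greater than $2$. The exceptional event contributes at most $1\le\|x-x'\|$ to (3).

Fix $G$ outside this event. Two points of $X\cup X'$ in a cell of level $j$ are then at distance at most $12r_j$, and they coincide if $j\ge h$. In Steps 1–3, we also fix the tilings. Let $J<h$ be the last level at which $x$ and $x'$ share a cell.

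*Step 1: adding one token.* Suppose that a cell of level $j$ merges $m<n$ tokens into a list $L$, and that $\rho$ of them are reserve tokens. Add a token of either kind, carrying a point $y$ of that cell, and let $L^+$ be the result. We claim that
$$\mathbb E|L^+-(L,y)|\lesssim r_j\Bigl(1+\ln\frac{m+1}{\rho+1}\Bigr).\tag{10}$$

By Lemma 1(a), the expected number of old ordinary tokens that move is at most $2\ln\frac{m+1}{\rho+1}$. Each of them, and the new token, accounts for at most two positions. Each such position costs at most $12r_j$.

At any other position where the tokens differ, both are reserve tokens. They come from the same donor, so the cost is at most $12r_{j+k}$. The expected number of these positions is at most $2\ln n\le2^{k+1}$. This proves (10).

*Step 2: changing the quotas.* The quotas on a level depend on the cloud only through its counts on that level. So $R^X$ and $R^{X'}$ agree on levels at most $J$. Define $R^*$ to equal them on these levels and to equal $R^Z$ on the others. It is admissible for both $X$ and $X'$. We claim that
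$$\mathbb E|F(X,R^X)-F(X,R^*)|\lesssim r_J,\tag{11}$$
and likewise for $X'$.

First consider admissible quotas $R,R'$ for $X$ that differ only in that $R'(w)=R(w)+1$, where $w$ has level $j+k$. Let $y$ be the point carried by the token $(w,R(w)+1)$. For $j\le i<j+k$, define a root list $F_i$ as follows. Discard this token and compute all lists on levels at least $i$. Append $y$ to the list of the level-$i$ ancestor of $w$, and then perform the remaining merges. In the sequence
$$F(X,R),\ F_{j+k-1},\ F_{j+k-2},\ \dots,\ F_j,\ F(X,R'),$$
consecutive terms differ by one comparison of the form (10). These comparisons occur on levels $j+k-1,\dots,j$, and once more on level $j$. Thus a unit change of quota has expected cost $O(r_j\ln n)$.

Now let $w=C_{j+k}(x)$ and $m=m_w(Z)$. The quotas $R^Z$ and $R^X$ can differ on level $j+k$ only if adding $x$ changes $\widetilde m_w$. For $m\ge1$ this has probability $\log_2(1+1/m)$, so for every $m\ge0$ the probability is at most $3/(m+1)$.

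If the quotas do differ, then $w$ is the new donor of $C_j(x)$. Both the old donor's quota and the new one are then at most $4^{-k}(m+1)$. Lower the former to zero and then raise the latter, one unit at a time. The intermediate quotas are admissible, and the expected number of unit changes is at most $6\cdot4^{-k}$.

The quotas are independent of the merges. So the left side of (11) is at most a constant times
$$\sum_{j>J-k}4^{-k}r_j\ln n\le2^{-k}r_J\ln n\le r_J .$$

*Step 3: moving the point.* For $J\le j\le h+k$, define a root list $F_j^x$ using the quotas $R^*$. Compute the lists on levels at least $j$ from $Z$, append $x$ to the list of $C_j(x)$, and perform the remaining merges. Then
$$F^x_{h+k}=F(X,R^*),\qquad|F_J^x-F_J^{x'}|=\|x-x'\|.$$
The lists $F^x_{j+1}$ and $F^x_j$ differ by one comparison (10) at $C_j(x)$. Its cost is zero if $j\ge h$.

For $j<h$, let $m_j^*$ be the largest count $m_w(Z)$ among the descendants $w$ of $C_j(x)$ on level $j+k$. Put
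$$\gamma_j(x)=\ln\frac{1+m_{C_j(x)}(Z)}{1+m_j^*}.$$
Rounding loses at most a factor $2$, so the number $\rho$ of reserve tokens at $C_j(x)$ satisfies $\rho+1\ge4^{-k-1}(1+m_j^*)$. The expected cost of this comparison is therefore $O\bigl(r_j(k+\gamma_j(x))\bigr)$. Together with (11), this gives
$$\mathbb E|S(X)-S(X')|\le\|x-x'\|+C\sum_{j=J}^{h-1}r_j\bigl(k+\gamma_j(x)+\gamma_j(x')\bigr).\tag{12}$$

*Step 4: averaging over the tilings.* In this step we identify points with their images under $G$. Let $\xi\in\mathbb R^N$ be the vector from $x$ to $x'$, let $K|\xi^\perp$ be the projection of $K$ along $\xi$, and put
$$\psi=\|\xi\|\,\frac{\mathrm{vol}_{N-1}(K|\xi^\perp)}{\mathrm{vol}_N(K)}.$$
Write $\gamma_j=\gamma_j(x)$ and $C_j=C_j(x)$, and let $Q_i$ be the tile of $\mathcal Q_i$ containing $x$. Let $E_l$ be the event that $\mathcal Q_l$ separates $x$ and $x'$. Since $E_{J+1}$ occurs,
$$\mathbb E\sum_{j=J}^{h-1}r_j(k+\gamma_j)\le\sum_{s\ge-1}2^{-s}\sum_{l=1}^{h-1-s}r_l\,\mathbb E\bigl[\mathbf 1_{E_l}(k+\gamma_{l+s})\bigr].\tag{13}$$
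We show that this is $O\bigl((\psi+\|\xi\|)k\Lambda\bigr)$.

We have $Q_l=x+r_l(K-y)$ with $y$ uniform in $K$. Up to a null set, $E_l$ is the event $y+\xi/r_l\notin K$. On this event, write $y=b-t\xi/r_l$, where $t\in[0,1]$ and $b$ is the point at which the ray from $y$ in direction $\xi$ leaves $K$. The point $b$ is determined by its projection $\bar b\in K|\xi^\perp$, and $dy=(\|\xi\|/r_l)\,dt\,d\bar b$. So for every nonnegative function $\varphi$,
$$r_l\,\mathbb E[\mathbf 1_{E_l}\varphi(Q_l)]\le\psi\,\mathbb E\varphi(T_l),\qquad T_l:=x+t\xi+r_l(K-b).\tag{14}$$
On the right, $(t,\bar b)$ is uniform on $[0,1]\times(K|\xi^\perp)$ and independent of the tilings. In particular $r_l\Pr(E_l)\le\psi$, so the terms $k$ in (13) contribute $O(\psi kh)$.

*Terms with $s\ge0$.* Use the same $(t,\bar b)$ for all $l$. Since $K-b$ is convex and contains $0$, the sets $T_l$ decrease with $l$. So do the sets
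$$D_l=T_l\cap Q_1\cap\dots\cap Q_{l-1}.$$
Hence $\beta_l=\ln(1+|Z\cap D_l|)$ is a nonincreasing sequence in $[0,\ln n]$.

By definition,
$$\gamma_{l+s}\le\ln\frac{1+|Z\cap C_{l+s}|}{1+|Z\cap C_{l+s+k}|}.$$
When $Q_l$ is replaced by $T_l$, the cell $C_{l+s}$ is contained in $D_l$, and the cell $C_{l+s+k}$ contains $D_{l+s+k+1}$. Applying (14) conditionally on the other tilings gives
$$\sum_lr_l\,\mathbb E[\mathbf 1_{E_l}\gamma_{l+s}]\le\psi\,\mathbb E\sum_l(\beta_l-\beta_{l+s+k+1})\le\psi(s+k+1)\ln n .$$
With the weights $2^{-s}$, these terms contribute $O(\psi k\ln n)$.

*Terms with $s=-1$.* Let
$$P_l=\bigcap_{i\le l-1+k,\ i\ne l}Q_i .$$
This set is independent of $\mathcal Q_l$ and contains $C_{l-1+k}$. It lies in $B(x,6r_{l-1+k})\subset B(x,r_l/N)$.

Let $\nu_l$ be the number of tiles of $\mathcal Q_l$ that meet $B(x,r_l/N)$. Then $P_l$ is a union of at most $\nu_l$ descendants of $C_{l-1}$ on level $l-1+k$. Therefore
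$$\gamma_{l-1}\le\ln\frac{1+|Z\cap C_{l-1}|}{1+|Z\cap P_l|}+\ln\nu_l.\tag{15}$$
The first term is nonnegative and independent of $E_l$. Its contribution to $\sum_lr_l\mathbb E[\mathbf 1_{E_l}\gamma_{l-1}]$ is at most
$$\psi\,\mathbb E\sum_l\ln\frac{1+|Z\cap C_{l-1}|}{1+|Z\cap C_{l-1+k}|}\le\psi k\ln n .$$

For the second term, we claim that
$$r_l\,\mathbb E[\mathbf 1_{E_l}\nu_l]\lesssim N\|\xi\|.\tag{16}$$
Rescale so that $r_l=1$. Let $\nu(y,\epsilon)$ count the tiles of the unshifted tiling that meet $B(y,\epsilon)$. For $y$ uniform in $K$, the inclusion $B(0,1)\subset K$ gives
$$\mathbb E\,\nu(y,\epsilon)=\frac{\mathrm{vol}(K+B(0,\epsilon))}{\mathrm{vol}(K)}\le(1+\epsilon)^N .$$
This proves (16) when $\|\xi\|\ge1/N$.

Otherwise write $y=\tau\omega$ with $\omega\in\partial K$. The variables $\tau$ and $\omega$ are independent, and $\Pr(\tau\le a)=a^N$. The event $E_l$ implies $\tau\ge1-\|\xi\|$, which has probability at most $N\|\xi\|$. Since $\|\omega\|\le3$,
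$$\nu(\tau\omega,1/N)\le\nu(\tau'\omega,4/N)\qquad\text{for all }\tau,\tau'\in[1-1/N,1].$$
Average over an independent copy $\tau'$ of $\tau$, conditioned on the event $\tau'\ge1-1/N$. This event has probability at least $1/2$, so $\mathbb E[\mathbf 1_{E_l}\nu_l]\le2e^4N\|\xi\|$. This proves (16).

Since $\ln\nu_l\le\ln N+\nu_l/N$ and $\ln N\le k$, the second term of (15) contributes $O\bigl(h(\psi k+\|\xi\|)\bigr)$. This completes the estimate of (13). The same estimate holds for $x'$.

*Step 5: averaging over $G$.* Return to the original coordinates, so that $\xi=G(x'-x)$. The direction of $\xi$ is uniform and independent of its length, and $\mathbb E\|\xi\|\le\|x-x'\|$.

The projection of $K$ along a unit vector $\phi$ has volume $\frac12\int_{\partial K}|\langle\mathbf n,\phi\rangle|$, where $\mathbf n$ is the unit normal. Its mean over $\phi$ is at most $\mathrm{vol}_{N-1}(\partial K)/(2\sqrt N)$. Also $\mathrm{vol}_{N-1}(\partial K)\le N\,\mathrm{vol}_N(K)$, because $B(0,1)\subset K$. Hence $\mathbb E\psi\le\frac12\sqrt N\|x-x'\|$.

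Combining this with (12), Step 4 and the contribution of the exceptional event gives
$$\mathbb E|S(X)-S(X')|\lesssim\sqrt N\,k\Lambda\,\|x-x'\|,$$
which proves the theorem. ∎

**Proof of Corollary 3.1.** The grid contains $\{0,1\}^d$, so Theorem 2 gives the lower bound. For the upper bound, apply Theorem 3 with $\Delta=n^a\sqrt d$. ∎
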